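\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{Sensitivity of free energies to non-conservative force errors at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
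\maketitle

\begin{abstract}
We estimate the error on free energies computed with the overdamped Langevin dynamics on $\IT^n$, at inverse temperature $\beta$, when the force carries a non-conservative error of supremum norm $\eps$. For the unbiased dynamics and a real-analytic potential, we prove that this error is at most $L\eps$, for all $\beta$ and $\eps$. The constant $L$ is uniform over subanalytic families of potentials, such as all trigonometric polynomials of a given degree. If only $k$ derivatives of the potential are bounded, the bound is $C\beta^{(n-1)/k}\eps$ for $\beta\ge1$, and the exponent is optimal. We then consider the stationary states of the Projected Adaptive Biasing Force method with $m<n$ reaction coordinates, for $\eps\le1\le\beta$. We obtain the optimal bound $C\beta^{n-1}\eps$ for potentials with bounded gradient, and $C\beta^m\eps$ for analytic ones. The factor $\beta^m$ disappears if the minimizers of the potential at fixed reaction coordinate are non-degenerate and either $\eps\le\beta^{-m-1}$, or $m=1$ and $\beta\eps$ is small.
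\end{abstract}

\section{Introduction}

Section~\ref{sub:setting} recalls the two sampling methods under study. Section~\ref{sub:question} presents our question, what is known about it, and the idea of the answer.

\subsection{Setting}\label{sub:setting}

Let $1\le m<n$ and $\IT^n=\IR^n/\IZ^n$. Write $z=(x,y)\in\IT^m\times\IT^{n-m}$, and let $\xi(z)=x$ be the reaction coordinate. For a density $\pi$ on $\IT^n$, set $\pi^\xi(x)=\int\pi(x,y)\,\dd y$. A potential $V\in\mathcal C^2(\IT^n)$ and an inverse temperature $\beta>0$ define the Gibbs density and the free energy
\[\mu\propto e^{-\beta V},\qquad A=-\beta^{-1}\ln\mu^\xi .\]
Suppose that the force $-\nabla V$ is only available through an approximation $\cF=(\cF_1,\cF_2)\in\mathcal C^1(\IT^n,\IR^m\times\IR^{n-m})$, which need not be a gradient. This happens in \emph{ab initio} molecular dynamics, and when forces are fitted to data. Throughout,
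\[\eps=\|\cF+\nabla V\|_\infty .\]
Given a biasing potential $H:\IT^m\to\IR$, let $\pi$ be the invariant density of
\begin{equation}\label{eq:sde}
\dd Z_t=\big(\cF+\nabla(H\circ\xi)\big)(Z_t)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t .
\end{equation}
After reweighting, the simulation returns in the long-time limit
\[\hat\mu\propto e^{-\beta H\circ\xi}\,\pi,\qquad \hat A=-\beta^{-1}\ln\hat\mu^\xi .\]
If $\eps=0$, these are $\mu$ and $A$. We consider two choices of $H$.

The first is the \emph{unbiased dynamics}, $H=0$. The second is the \emph{Projected Adaptive Biasing Force} (PABF) method \cite{AL}, a variant of the algorithm of \cite{DP,HC}. Its stationary states are the pairs $(\pi,H)$ as above for which
\begin{equation}\label{eq:pabf}
\nabla H=\mathsf P\,G,\qquad G(x)=-\int\cF_1(x,y)\frac{\pi(x,y)}{\pi^\xi(x)}\,\dd y ,
\end{equation}
where $\mathsf P$ is the projection of $L^2(\IT^m,\IR^m)$ on gradients. Lelièvre, Maurin and Monmarché \cite{LMM} proved that stationary states exist and satisfy $\pi^\xi\equiv1$. In particular $H=\hat A$ up to a constant. We do not assume that they are unique.

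\subsection{The cost of an error on the force}\label{sub:question}

It is shown in \cite[Proposition 3]{LMM} that, for PABF and $\eps\le1$, the errors on $\nabla A$ and on averages against $\mu$ are at most $K_V\eps$. The proof uses a Harnack inequality on the whole torus. Its constant is at least the ratio of the largest to the smallest value of the biased Gibbs density, which is in general exponentially large in $\beta$. Taken literally, the estimate requires exponentially accurate forces as soon as an energy barrier is left in the variable $y$. We ask what the true size of this constant is, and whether energy barriers enter it at all.

The other stability estimates for invariant measures of diffusions that we know, for instance \cite{BKS,FM,Bir}, use a functional inequality or a rate of convergence to equilibrium. They therefore deteriorate with metastability. Freidlin--Wentzell theory \cite{FW} describes the limit $\beta\to\infty$ for a fixed force, but not the regime where $\beta\eps$ is bounded.

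The closest results concern finite Markov chains. By O'Cinneide's bound \cite{OC}, refined in \cite{TVW}, relative errors on the rates are amplified at most by a multiple of the number of states, whatever the mixing time. Maes and Neto\v{c}n\'y \cite{MN} bound ratios of stationary probabilities by the heat released along self-avoiding paths. These estimates diverge when a diffusion is discretized on finer and finer grids. On a grid of mesh $1/\beta$ they suggest an amplification by $\beta^{n-1}$. We prove that this is the worst case. We also prove that, for the unbiased dynamics with an analytic potential, the amplification stays bounded as $\beta\to\infty$.

The starting point is that stationary currents have zero flux through the level sets of $\ln(\hat\mu/\mu)$. Level-set arguments go back to Maz'ya \cite{Maz}; see \cite{HJLY} for stationary Fokker--Planck equations. They usually lead to the isoperimetric profile of the whole measure, which sees the barriers. We use instead a quantity that is \emph{subadditive under arbitrary partitions}. The torus can then be cut along its barriers at no cost. The main work is to bound this quantity uniformly over subanalytic families of potentials. That result is related in spirit to Kurdyka's bounds on the length of gradient curves \cite{Kur}, and to the uniform unweighted Poincaré inequality of \cite{VV}.

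\medskip
\noindent\textbf{Outline of this paper.} Section~\ref{sec:main} states the results. Section~\ref{sec:comparison} proves the comparison principle, and Section~\ref{sec:tame} treats subanalytic weights. The upper bounds are deduced in Section~\ref{sec:upper}. Section~\ref{sec:lower} constructs the potentials for which they are attained.

\section{Main results}\label{sec:main}

\subsection{The error and preliminary inequalities}

Write $\osc f=\sup f-\inf f$. We measure the error in the pointwise sense, by
\[\cE=\beta^{-1}\osc u,\qquad u=\ln(\hat\mu/\mu).\]
This controls the quantities of practical interest:
\begin{equation}\label{eq:consequences}
\osc(\hat A-A)\le\cE,\qquad\|\hat\mu-\mu\|_{L^1}\le\beta\cE .
\end{equation}
The first bound follows from $\beta(A-\hat A)(x)=\ln\int e^u\mu(\dd y|x)$. For the second, differentiate in $t$ the probability density proportional to $e^{tu}\mu$.

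The second bound also holds for the conditional densities given $x$. Since $\mathsf P$ is bounded on $L^p$ for $1<p<\infty$, stationary states of PABF satisfy
\begin{equation}\label{eq:gradH}
\|\nabla H\|_{L^p}\le c_p\|\cF\|_\infty,\qquad
\|\nabla H-\nabla A\|_{L^p}\le c_p\big(\eps+\|\nabla V\|_\infty\,\beta\cE\big).
\end{equation}

For $a\in L^p(\IT^n,\IR^n)$ with $p>n$, let $\nu_a\in H^1(\IT^n)$ be the probability density solving $\Delta\nu_a=\Div(a\nu_a)$. By \cite[Proposition 4]{LMM}, it exists and is unique. Moreover, on bounded subsets of $L^p$, the functions $\nu_a$ and $1/\nu_a$ are uniformly bounded and $a\mapsto\nu_a$ is Lipschitz for the $L^2$ norms.

The stationary equation for \eqref{eq:sde} can be written
\begin{equation}\label{eq:current}
\Div\Big(\pi\big(\beta(\cF+\nabla V)-\nabla u\big)\Big)=0 .
\end{equation}
Testing it against $u$ gives $\int|\nabla u|^2\pi\le\beta^2\eps^2$.

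Finally, set $\|V\|_k=\max_{1\le j\le k}\|D^jV\|_\infty$. \emph{Subanalytic} always means globally subanalytic, that is, definable from polynomials and analytic functions restricted to compact cubes. A family $(V_\lambda)$ indexed by a subset of some $\IR^q$ is subanalytic if $(\lambda,z)\mapsto V_\lambda(z)$ is, for $z\in[0,1]^n$. Examples are a single real-analytic function on $\IT^n$, all trigonometric polynomials of degree at most $D$, and all splines of a given degree on a given grid.

\subsection{Precise statements of the results}

We begin with general diffusions. The following estimate has a polynomial constant, where that of \cite[Proposition 4]{LMM} is at least exponential in $\|a\|_{L^p}$.

\begin{theo}\label{th:general}
Let $p>n$. There is $C=C(n,p)$ such that, for all $a\in L^p(\IT^n,\IR^n)$ and all $b$ with $b-a$ bounded,
\[\osc\ln(\nu_b/\nu_a)\le C\,(1+\|a\|_{L^p})^{n-1}\,\|b-a\|_\infty .\]
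\end{theo}

When the reference drift is a gradient, regularity lowers the exponent, down to zero.

\begin{theo}\label{th:unbiased}
Consider the unbiased dynamics, with any force $\cF$.
\begin{itemize}
\item[(i)] For each integer $k\ge1$ there is $C=C(n,k)$ such that, if $\|V\|_k\le1$ and $\beta\ge1$, then $\cE\le C\beta^{(n-1)/k}\eps$.
\item[(ii)] For each subanalytic family of potentials there is $L$ such that, for every $V$ in the family and every $\beta>0$,
\[\cE\le L\,\eps .\]
\end{itemize}
\end{theo}

\begin{rem}
In (ii), no smallness of $\eps$ or $\beta\eps$ is required, and the critical points of $V$ may be degenerate. For trigonometric polynomials, $L$ depends on $n$ and the degree only, and not on the coefficients. The order $\eps$ is already reached by conservative errors. Applying (ii) to $V-H\circ\xi$ gives $\cE\le L\eps$ for every bias $H$ in a fixed finite-dimensional space of trigonometric polynomials or $\mathcal C^2$ splines, however $H$ was learned.
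\end{rem}

The bias of PABF lies in no such space, and it depends on the error. For the strongest estimate we need the following condition, which allows several channels, barriers between them, and changes of the dominant channel.

\begin{assu}\label{as:nondeg}
For every $x\in\IT^m$, the Hessian $\nabla_y^2V$ is positive definite at all global minimizers of $V(x,\cdot)$.
\end{assu}

\begin{theo}\label{th:pabf}
Let $\eps\le1\le\beta$. Every stationary state of PABF satisfies the following.
\begin{itemize}
\item[(i)] If $\|V\|_k\le1$, then $\cE\le C(n,k)\,\beta^{m+(n-m-1)/k}\eps$. In particular, if $\|\nabla V\|_\infty\le1$, then $\cE\le C(n)\beta^{n-1}\eps$.
\item[(ii)] If $V$ is real-analytic, then $\cE\le C_V\beta^m\eps$.
\item[(iii)] If $V$ is real-analytic and satisfies Assumption~\ref{as:nondeg}, then $\cE\le C_V\eps$, provided that either $\eps\le\beta^{-m-1}$, or $m=1$ and $\beta\eps\le c_V$.
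\end{itemize}
The constants $C_V,c_V>0$ depend only on $V$.
\end{theo}

By \eqref{eq:consequences} and \eqref{eq:gradH}, the constant $K_V$ of \cite{LMM} is thus at most $C(n)\beta^n$ when $\|\nabla V\|_\infty\le1$. For the potentials of (iii) with $m=1$, we get $\|\hat\mu-\mu\|_{L^1}\le C_V\beta\eps$ for all $\beta\ge1$ and all $\cF$, since this is trivial when $\beta\eps>c_V$.

Our last result shows that the powers of $\beta$ reflect a real phenomenon.

\begin{theo}\label{th:lower}
Let $1\le m<n$ and $k\ge1$. There are $c,\beta_0>0$ such that, for each $\beta\ge\beta_0$, some $V\in\mathcal C^\infty(\IT^n)$ with $\|V\|_k\le1$ has the following property. For every $0<\eps_0\le c\beta^{-1-(n-1)/k}$, there is a smooth force $\cF$ with $\eps\le\eps_0$ such that
\[\inf_{c'\in\IR}\|\hat A-A-c'\|_{L^1}\ge c\,\beta^{(n-1)/k}\eps_0,\qquad\|\hat\mu-\mu\|_{L^1}\ge c\,\beta^{1+(n-1)/k}\eps_0 ,\]
both for the unbiased dynamics and for every stationary state of PABF.
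\end{theo}

\begin{rem}
Theorem~\ref{th:general}, Theorem~\ref{th:unbiased}(i) and the case $k=1$ of Theorem~\ref{th:pabf}(i) are therefore optimal up to constants. For PABF, a gap remains between the two exponents when $k\ge2$, and we do not know whether Theorem~\ref{th:pabf}(iii) holds for all $\eps\le1$. We do not track the dependence of the constants on the dimension. As in \cite[Proposition 3]{LMM}, the unprojected algorithm is not covered.
\end{rem}

In the proofs, $c$ and $C$ are positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{A comparison principle for invariant measures}\label{sec:comparison}

Section~\ref{sub:sweep} defines the sweep length of a weight and shows that it controls the effect of any perturbation of the drift. Theorem~\ref{th:general} follows in Section~\ref{sub:general}.

\subsection{The sweep length}\label{sub:sweep}

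Let $Q\subset\IR^n$ be a bounded Borel set and $w$ a positive bounded Borel function on $Q$. We write $w(S)=\int_Sw$. For $u\in\mathcal C^\infty(\IR^n)$ and a regular value $t$ of $u$, set
\[P(t)=\int_{Q\cap\{u=t\}}w\,\dd S,\qquad\rho(t)=\int_{Q\cap\{u=t\}}\frac{w}{|\nabla u|}\,\dd S .\]
By Sard's theorem, these are defined for almost every $t$. With the convention $0/0=0$, define the \emph{sweep length}
\[\sL(w,Q)=\sup_{u}\int_\IR\frac{\rho(t)}{P(t)}\,\dd t .\]
The ratio $\rho/P$ is the weighted mean speed of the front $\{u=t\}$. Thus $\sL$ is the largest distance that a front can travel while sweeping $Q$ once. For a weight on $\IT^n$, we write $\sL(w)=\sL(w,[0,1)^n)$.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(i)] If $Q$ is, up to a null set, the disjoint union of finitely many sets $Q_i$, then $\sL(w,Q)\le\sum_i\sL(w,Q_i)$.
\item[(ii)] If $\osc_Q\ln(w'/w)\le\theta$, then $\sL(w',Q)\le e^\theta\sL(w,Q)$.
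\item[(iii)] For $\delta>0$, $\sL(w(\cdot/\delta),\delta Q)=\delta\,\sL(w,Q)$. If $Q$ is a cube of side $\delta$, then $\sL(1,Q)\le C(n)\delta$.
\end{itemize}
\end{lem}

\begin{proof}
By the co-area formula, a null set does not contribute to $P(t)$ or $\rho(t)$ for almost every $t$. Point (i) is then the inequality $\sum\rho_i/\sum P_i\le\sum\rho_i/P_i$. Point (ii) and the scaling are immediate.

Let $\sigma(t)$ be the smaller of $w(Q\cap\{u>t\})$ and $w(Q\cap\{u\le t\})$. This function is non-decreasing and then non-increasing, and $|\sigma'|=\rho$ almost everywhere. Hence, for every Borel function $F\ge0$,
\begin{equation}\label{eq:change}
\int_\IR F(\sigma(t))\rho(t)\,\dd t\le2\int_0^{w(Q)/2}F(\sigma)\,\dd\sigma .
\end{equation}
For $w=1$ on the unit cube, the relative isoperimetric inequality gives $P\ge c\sigma^{1-1/n}$. We conclude with $F(\sigma)=\sigma^{1/n-1}$.
\end{proof}

\begin{prop}\label{prop:comparison}
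If $a\in L^p(\IT^n,\IR^n)$ with $p>n$, and $b-a$ is bounded, then
\[\osc\ln(\nu_b/\nu_a)\le\sL(\nu_a)\,\|b-a\|_\infty .\]
In particular, for the dynamics \eqref{eq:sde} with $H\in W^{1,p}(\IT^m)$,
\begin{equation}\label{eq:master}
\cE\le\sL\big(e^{-\beta(V-H\circ\xi)}\big)\,\eps .
\end{equation}
\end{prop}

\begin{proof}
\step{1}{Smooth drifts} Let $u=\ln(\nu_b/\nu_a)$, which is smooth. The currents $J_a=a\nu_a-\nabla\nu_a$ and $J_b=b\nu_b-\nabla\nu_b$ are divergence free, and
\[J_b=e^u\big(J_a+\nu_a(b-a-\nabla u)\big).\]
Let $t\in(\min u,\max u)$ be a regular value. Both currents have zero flux through $\{u=t\}=\partial\{u>t\}$, and $e^u$ is constant there. Taking $w=\nu_a$, we get
\[\int_{\{u=t\}}\nu_a|\nabla u|\,\dd S=\int_{\{u=t\}}\nu_a\,(b-a)\cdot\frac{\nabla u}{|\nabla u|}\,\dd S\le\|b-a\|_\infty P(t).\]
By the Cauchy--Schwarz inequality, $P(t)^2\le\rho(t)\|b-a\|_\infty P(t)$. The level set is not empty, so $1\le\|b-a\|_\infty\,\rho(t)/P(t)$. It remains to integrate in $t$.

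\step{2}{General drifts} Mollify $a$ and $b$ with the same kernel, which does not increase $\|b-a\|_\infty$. The corresponding densities are bounded above and below, and converge in $L^2$. They are bounded in $W^{1,p}$, by the Calderón--Zygmund estimate for $\Delta\nu=\Div(a\nu)$. Hence they converge uniformly, and Lemma~\ref{lem:basic}(ii) allows us to pass to the limit.

For \eqref{eq:master}, take $a=-\beta\nabla(V-H\circ\xi)$ and $b=a+\beta(\cF+\nabla V)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}\label{sub:general}

The next lemma holds in every dimension $n\ge1$. We denote by $3Q$ the concentric triple of a cube $Q$, and extend functions periodically.

\begin{lem}\label{lem:cubes}
Let $p>n$ and $K\ge\max(1,\|a\|_{L^p})$. Then $[0,1)^n$ is a disjoint union of at most $C(n,p)K^n$ dyadic cubes $Q$, whose sides $\delta$ satisfy $\delta\le1/K$ and $\delta^{1-n/p}\|a\|_{L^p(3Q)}\le1$.
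\end{lem}

\begin{proof}
All small enough dyadic cubes satisfy both conditions. Take the maximal ones. At most $(2K)^n$ of them have side larger than $1/(2K)$. Each of the others is a child of a cube of side $\delta\le1/K$ which violates the second condition. For a given $\delta$ there are at most $3^nK^p\delta^{p-n}$ such cubes. Summing over dyadic $\delta\le1/K$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Apply Lemma~\ref{lem:cubes} with $K=1+\|a\|_{L^p}$. When one of the cubes is rescaled to unit size, the drift has $L^p$ norm at most $1$ on its triple. Harnack's inequality \cite[Corollary 1.7.2]{BKRS} then gives $\osc_Q\ln\nu_a\le C(n,p)$. By Lemma~\ref{lem:basic}, $\sL(\nu_a)\le CK^n\cdot K^{-1}$, and Proposition~\ref{prop:comparison} concludes.
\end{proof}

\section{Subanalytic weights}\label{sec:tame}

This section is devoted to the following uniform estimate.

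\begin{prop}\label{prop:tame}
Let $(Q_\lambda,f_\lambda)$ be a subanalytic family, where $Q_\lambda\subset[0,1]^n$ and each $f_\lambda:Q_\lambda\to\IR$ is bounded. Then $\sup_\lambda\sL(e^{-f_\lambda},Q_\lambda)<\infty$.
\end{prop}

The bound on $f_\lambda$ is not assumed to be uniform. Section~\ref{sub:charts} transports the problem to convex polyhedra, Section~\ref{sub:ineq} gives two preliminary inequalities, and Section~\ref{sub:tameproof} contains the proof. In all this section, $c$, $C$ and the number of pieces in each decomposition are independent of $\lambda$.

\subsection{Polyhedral charts}\label{sub:charts}

We use the preparation theorem of Parusi\'nski \cite{Par} and Lion--Rolin \cite{LR}, in the form given in \cite[Theorem 2.4]{CM}. Consider finitely many subanalytic functions on a subanalytic set $X\subset\IR^q\times\IR$ whose fibres over $\IR^q$ are bounded. Then $X$ has a finite partition into graphs and sets of the form
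\[\{(z',z_n):\ z'\in B,\ a(z')<\tilde z<b(z')\},\qquad\tilde z=\pm(z_n-\theta(z')),\quad0\le a<b .\]
On each of the latter sets, each of the given functions can be written
\begin{equation}\label{eq:prep}
g_0(z')\,\tilde z^{r_0}\,U\big(g_1(z')\tilde z^{r_1},\dots,g_J(z')\tilde z^{r_J}\big).
\end{equation}
Here $B,\theta,a,b,g_j$ are subanalytic and the $r_j$ are rational. The arguments of $U$ are bounded, and $U$ is analytic and non-vanishing near the closure of their range.

A \emph{chart} is a $\mathcal C^1$ diffeomorphism $\Phi$ from an open polyhedron
\[D=\{s\in\IR^n:\ l_i(s)<0,\ 1\le i\le N\},\qquad l_i\text{ affine},\]
onto an open subset of $\IR^n$. For $s\in D$ and $v\in\IR^n$, set
\[\|v\|_s=\sum_{i=1}^Ne^{l_i(s)}|\dd l_i(v)| .\]
A $\mathcal C^1$ function $g$ on $D$ is \emph{regular} if $|g|\le C$ and $|\dd g(v)|\le C\|v\|_s$. It is \emph{prepared} if it equals $\kappa\exp(\alpha\cdot s+g')$ with $\kappa\in\IR$ and $g'$ regular.

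For charts depending on $\lambda$, we require that $N$ and $C$ stay bounded, and that the linear parts $\dd l_i$ and the vectors $\alpha$ stay in a finite set. The numbers $\kappa$ and $l_i(0)$ are unrestricted.

Adding inequalities to the list only increases $\|\cdot\|_s$. A prepared function bounded by $C$ becomes regular once the redundant inequality $|\kappa|e^{\alpha\cdot s}<C'$ is added, and we do this without further notice. Products of prepared functions are prepared, and so are rational powers of positive ones.

The next lemma is a version of well-known monomialization procedures; see \cite[Section 3]{CM} and \cite{BN}.

\begin{lem}\label{lem:charts}
Consider a subanalytic family of bounded sets $X_\lambda\subset\IR^n$, and finitely many subanalytic families of functions on them. Up to a null set, $X_\lambda$ is the disjoint union of the images of boundedly many charts. In each chart, the given functions and $\det D\Phi$ are prepared, and $\Phi_1(s)=c_0+c_1e^{s_1}$ for some real numbers $c_0,c_1$.
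\end{lem}

\begin{proof}
We argue by induction on $n$. For $n=0$, all functions are constants. For $n\ge1$, apply the preparation theorem with $\lambda$ included in $z'$, and discard the graphs. Apply the induction hypothesis to the bases $B_\lambda$ and to the functions $\theta$, $a$, $b$, $b-a$ and $g_j$.

Fix a chart $\Phi'$ of the base, with variable $s'$. There, $a$ is either zero or positive. Choose $\bar a,\bar b$ of the form $\kappa e^{\alpha\cdot s'}$ such that $2a\le\bar a\le Ca$ and $b/C\le\bar b\le b/2$. Split the chart according to whether $\bar a<\bar b$, which is an affine condition on $s'$. Where it holds, cut the interval $(a,b)$ into $(a,\bar a)$, $(\bar a,\bar b)$ and $(\bar b,b)$. On the middle interval, set $\tilde z=e^{s_n}$.

The two other intervals, and the whole of $(a,b)$ where $\bar a\ge\bar b$, are empty or of the form $(a',b')$ with $a'$ and $b'-a'$ prepared and $b'\le Ca'$. On such an interval, set
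\[\tilde z=a'+(b'-a')e^{s_n}=a'\Big(1+\frac{b'-a'}{a'}e^{s_n}\Big),\qquad s_n<0 .\]
The last term in the parenthesis is non-negative, prepared and bounded, hence regular.

In all cases the domain of $s=(s',s_n)$ is a polyhedron, and $\tilde z$ and $\partial\tilde z/\partial s_n$ are prepared. The arguments of $U$ in \eqref{eq:prep} are prepared and bounded, hence regular. So \eqref{eq:prep} is prepared. The map $\Phi=(\Phi',\theta\pm\tilde z)$ is triangular and has the required properties.
\end{proof}

\subsection{Preliminary inequalities}\label{sub:ineq}

The first lemma bounds the sweep length when sets have a large perimeter for most values of their mass. From now on, $\eta$ runs over $\{2^{-j}:j\ge1\}$.

\begin{lem}\label{lem:criterion}
Suppose that there are $C_0$ and Borel sets $\Sigma_\eta\subset\IR$ such that every locally Lipschitz $\varphi:\IR^n\to[0,1]$ satisfies, with $\sigma=w(Q\cap\{\varphi>0\})$,
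\begin{align}
\inf_{c'\in\IR}\int_Q|\varphi-c'|\,w&\le C_0\int_Q|\nabla\varphi|\,w,\label{eq:A}\\
\int_Q\varphi\,w&\le C_0\eta\int_Q|\nabla\varphi|\,w+\frac\sigma2\qquad\text{whenever }\ln\sigma\notin\Sigma_\eta .\label{eq:B}
\end{align}
Then $\sL(w,Q)\le8C_0\sum_\eta\eta\,|\Sigma_\eta|$.
\end{lem}

\begin{proof}
Fix $u$, and let $\sigma(t)$ be as in \eqref{eq:change}. Take $\varphi=\min(1,(\pm(u-t))_+/\delta)$, with the sign which selects the lighter side, and let $\delta\to0$. For almost every $t$, we get $\sigma\le C_0P$, and $\sigma\le2C_0\eta P$ whenever $\ln\sigma\notin\Sigma_\eta$.

If $\sigma>0$, there is a smallest $\eta_0\in\{1,\frac12,\frac14,\dots\}$ such that $\sigma\le2C_0\eta_0P$. Then $\ln\sigma\in\Sigma_{\eta_0/2}$. Hence
\[\frac1P\le\frac{4C_0}{\sigma}\sum_\eta\eta\,\mathbf 1_{\Sigma_\eta}(\ln\sigma),\]
and \eqref{eq:change} concludes.
\end{proof}

The second lemma is a Poincaré inequality on convex sets, of the kind obtained by localization in \cite{KLS}, but for the metric $\|\cdot\|_s$. Suppose that $\|\cdot\|_s$ is a norm, and let $|\dd\varphi|$ denote the dual norm of $\dd\varphi$.

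\begin{lem}\label{lem:convex}
Let $Q\subset D$ be open and convex, and let $\omega(s)=e^{\gamma\cdot s}$ be integrable on $Q$. For every locally Lipschitz $\varphi$,
\[\iint_{Q^2}|\varphi(s)-\varphi(s')|\,\omega(s)\omega(s')\le C(n)\,\omega(Q)\Big(\sum_i\osc_Qe^{l_i}\Big)\int_Q|\dd\varphi|\,\omega .\]
\end{lem}

\begin{proof}
Let $s_t=(1-t)s+ts'$. For almost every pair $(s,s')$,
\[|\varphi(s)-\varphi(s')|\le\sum_i\int_0^1|\dd\varphi|(s_t)\,e^{l_i(s_t)}\,|l_i(s')-l_i(s)|\,\dd t .\]
Fix $l=l_i$ and let $\bar l=\sup_Ql$. We use the two inequalities
\[\min(t,1-t)\,|l(s')-l(s)|\le\bar l-l(s_t),\qquad e^{l}(\bar l-l)\le e^{\bar l}-e^l\le\osc_Qe^l .\]

For $t\in[\frac13,\frac23]$, they give $e^{l(s_t)}|l(s')-l(s)|\le3\osc_Qe^l$. Moreover $\omega(s)\omega(s')\le\omega(s_t)(\omega(s)+\omega(s'))$. Changing variables to $(s_t,s)$ in the first term and to $(s_t,s')$ in the second costs a factor at most $3^n$, and yields the claimed bound.

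For $t<\frac13$, change variables to $(e,e')=(s_t,s_{1-t})\in Q^2$, again at a cost at most $3^n$. We have $\omega(s)\omega(s')=\omega(e)\omega(e')$ and $|l(e')-l(e)|\le|l(s')-l(s)|\le3|l(e')-l(e)|$. For fixed $(e,e')$, only times with $t\,|l(e')-l(e)|\le\bar l-l(e)$ occur. So the integral in $t$ of $e^{l(e)}|l(s')-l(s)|$ is at most $3\osc_Qe^l$. The range $t>\frac23$ is symmetric.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tame}}\label{sub:tameproof}

\begin{proof}
\step{1}{Reduction to a polyhedron} By $\mathcal C^1$ cell decomposition \cite{vdD}, $Q_\lambda$ splits, up to a null set, into finitely many subanalytic families of open cells on which $f=f_\lambda$ is $\mathcal C^1$ and its partial derivatives have constant signs. If $f$ is not constant on a cell, pick $i$ with $\partial_if\ne0$ and decompose the cell again, with $z_i$ as the last variable. On each new open cell, $z\mapsto(f(z),(z_j)_{j\ne i})$ is a diffeomorphism onto a bounded set. Let $\Xi$ be its inverse. Where $f$ is constant, let $\Xi$ be the identity.

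Apply Lemma~\ref{lem:charts} to the domain of $\Xi$, the components of $\Xi$ and $\det D\Xi$. Set $\Psi=\Xi\circ\Phi$. The components of $\Psi$ are prepared and bounded by $1$, hence regular. After a translation in $s_1$, we obtain
\[|D\Psi(s)v|\le C\|v\|_s,\qquad|\det D\Psi|\asymp\kappa e^{\gamma\cdot s},\qquad f\circ\Psi=c_0+\tau,\quad\tau=c_1e^{s_1},\quad c_1\in\{0,\pm1\}.\]
In particular $\|\cdot\|_s$ is a norm, and $|\dd(\varphi\circ\Psi)|\le C|\nabla\varphi|\circ\Psi$. By Lemma~\ref{lem:basic}(ii), we may replace $e^{-f}\dd z$ on $\Psi(D)$ by the image of the finite measure with density
\[\omega(s)=e^{\gamma\cdot s-\tau}.\]
By Lemmas~\ref{lem:basic}(i) and \ref{lem:criterion}, it suffices to cut $D$ into boundedly many pieces $D'$ on which \eqref{eq:A} and \eqref{eq:B} hold for $\omega$ and $|\dd\varphi|$, with $C_0\le C$ and $\sum_\eta\eta|\Sigma_\eta|\le C$.

\step{2}{A slow vector field} Suppose that $c_1\neq0$. Call a set $I\subset\{1,\dots,N\}$ \emph{blocking} if $\dd s_1$ lies in the span of $(\dd l_i)_{i\in I}$. In that case, fix a representation
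\[s_1=\kappa_I+\sum_{i\in I}c_{I,i}\,l_i(s),\qquad\sum_i|c_{I,i}|\le C_1 .\]
Otherwise, fix $v_I$ such that $\dd s_1(v_I)=1$ and $\dd l_i(v_I)=0$ for $i\in I$. The $c_{I,i}$ and $v_I$ are chosen as functions of the linear parts $\dd l_i$ only, so they are uniformly bounded. The full set is blocking, since $\|\cdot\|_s$ is a norm. Let $d$ be the distance from $s_1$ to the finite set $\{\kappa_I\}$.

Let $\chi:\IR_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Where $d>0$, set
\[\chi_i=\chi\big(3C_1|l_i|/d\big),\qquad v=\sum_{I\text{ not blocking}}\Big(\prod_{i\in I}\chi_i\prod_{i\notin I}(1-\chi_i)\Big)v_I .\]
For a blocking $I$, the product $\prod_{i\in I}\chi_i$ vanishes, since otherwise $|s_1-\kappa_I|\le2d/3$. The coefficients in $v$ thus sum to one, and $\dd s_1(v)=1$. If $|l_i|\le d/(3C_1)$, only sets containing $i$ contribute, so $\dd l_i(v)=0$. Therefore $v$ is tangent to the faces of $D$ in a neighbourhood of them, and
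\[|v|\le C,\qquad|\Div v|\le C/d,\qquad\|v\|_s\le Ce^{-d/(3C_1)} .\]

Let $h=|\tau|=e^{s_1}$ and $Y=v/\tau$. Then $\dd\tau(Y)=1$, and
\[\frac{\Div(\omega Y)}{\omega}=-1+\frac{\Div v+\gamma\cdot v-1}{\tau}\le-\frac12\]
as soon as $h\ge C_2$ and $hd\ge C_2$, for a large enough $C_2\ge1$. If $h\ge C_2>hd$, then $d<1$ and $|h-e^{\kappa_I}|\le2hd$ for some $I$. So both conditions hold when $h$ is at distance at least $2C_2$ from $\{0\}\cup\{e^{\kappa_I}\}$.

Cut $D$ by hyperplanes $\{s_1=\text{const}\}$ accordingly. This gives boundedly many polyhedra $D'$, of two kinds.
\begin{itemize}
\item On a \emph{flat} piece, $\osc\tau\le C$. By Lemma~\ref{lem:basic}(ii), we may replace $\tau$ by $0$ there. When $c_1=0$, $D$ itself is flat.
\item On a \emph{steep} piece, $\tau$ ranges over a bounded interval $(\tau_0,\tau_1)$. There $h\ge1$, $d$ has a positive lower bound, $\Div(\omega Y)\le-\omega/2$, and $\|Y\|_s\le\zeta(\tau):=Ce^{-d/(3C_1)}/h$.
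\end{itemize}
On a steep piece, $\zeta\le C$ and
\begin{equation}\label{eq:zeta}
\int\zeta\,\dd\tau\le C\int_\IR e^{-d/(3C_1)}\,\dd s_1\le C .
\end{equation}
Since $\ln\zeta$ is piecewise affine in $s_1$, each set $\{\zeta>\eta\}$ consists of boundedly many intervals.

\step{3}{A Hardy inequality, and proof of \eqref{eq:A}} Let $D'$ be steep and $\eta'>0$. Let $\theta(\tau)$ be the minimum of $1$ and the distance from $\tau$ to $\{\tau_0\}\cup\{\zeta>\eta'\}$. Let $\varphi\ge0$ be bounded and locally Lipschitz, with $\int_{D'}|\dd\varphi|\omega<\infty$.

The field $\theta\varphi\,\omega Y$ is tangent to the faces of $D$, vanishes at $\tau=\tau_0$ and points outwards at $\tau=\tau_1$. It is also integrable, so a cut-off at infinity gives $\int_{D'}\Div(\theta\varphi\,\omega Y)\ge0$. Expanding the divergence,
\[\frac12\int_{D'}\theta\varphi\,\omega\le\int_{D'}|\theta'|\varphi\,\omega+\eta'\int_{D'}|\dd\varphi|\,\omega .\]
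Setting $R_{\eta'}=D'\cap\{\theta<1\}$, we deduce
\begin{equation}\label{eq:hardy}
\int_{D'}\varphi\,\omega\le2\eta'\int_{D'}|\dd\varphi|\,\omega+3\int_{R_{\eta'}}\varphi\,\omega .
\end{equation}
On a flat piece we set $R_{\eta'}=D'$, so that \eqref{eq:hardy} is trivial.

For $\eta'=C$ large enough, $R_{\eta'}$ is convex and $\osc\tau\le1$ on it. Applying \eqref{eq:hardy} to $|\varphi-c'|$, and Lemma~\ref{lem:convex} on $R_{\eta'}$, proves \eqref{eq:A}.

\step{4}{Small convex sets of almost equal mass} Fix $\eta$. Let $T=C+|\{\zeta>\eta\}|$ on a steep piece and $T=1$ on a flat one. Set $\Lambda_\eta=T+\ln(1/\eta)$. By \eqref{eq:zeta}, $\sum_\eta\eta\Lambda_\eta\le C$.

Cut the connected components of $R_\eta$ by the hyperplanes $\{l_i=\ln\eta\}$. We obtain boundedly many open polyhedra $R$, on which $\osc\tau\le T$. On each of them, every index $i$ is either \emph{small}, meaning that $e^{l_i}\le\eta$ throughout, or \emph{large}, meaning that $e^{l_i}>\eta$ throughout. In the steep case we also have $\osc_Rs_1\le T$, because $h\ge1$.

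Let $\Pi=\big((e^{l_i}/\eta)_{i\text{ large}},\tau\big)$. Choose a maximal set of points $o\in R$ whose images under $\Pi$ are $1$-separated in the supremum norm, and let
\[Q_o=\{s\in R:\ |\Pi(s)-\Pi(o)|_\infty<1\}.\]
These sets are convex, and they cover $R$ with bounded overlap. On each of them, $\osc\tau\le2$ and $\osc e^{l_i}\le2\eta$ for all $i$. We claim that
\begin{equation}\label{eq:mass}
\omega(Q_o)\ge e^{-C\Lambda_\eta}\,\omega(R).
\end{equation}

Since $\omega(R)<\infty$, the linear form $\gamma\cdot s$ is bounded above on $R$. It thus attains its maximum on $\overline R$ at some point $\bar s$. Consider the polyhedron of those $s\in\overline R$ such that $l_i(s)=l_i(o)$ for all large $i$ and, in the steep case, $s_1=o_1$. It contains $o$, and $\bar s$ violates its constraints by at most $\Lambda_\eta$.

By Hoffman's bound \cite{Hof}, the distance to a non-empty polyhedron is at most the violation of its constraints times a constant which depends only on their linear parts. So this polyhedron contains a point $s^*$ with $|s^*-\bar s|\le C\Lambda_\eta$. We have $\Pi(s^*)=\Pi(o)$, and $\gamma\cdot s^*\ge\gamma\cdot s-C\Lambda_\eta$ for all $s\in R$.

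Let $\delta=e^{-3\Lambda_\eta}$. The homothety $s\mapsto s^*+\delta(s-s^*)$ maps $R$ into $R$. On its image, $e^{l_i}/\eta$ differs from its value at $s^*$ by at most $\delta\ln(1/\eta)/\eta<1$ for large $i$, and $\tau$ by at most $\delta T(1+T)<1$. So the image lies in $Q_o$. The homothety has Jacobian $\delta^n$ and decreases $\ln\omega$ by at most $C\Lambda_\eta$. This proves \eqref{eq:mass}.

\step{5}{Proof of \eqref{eq:B}} For a large constant $C_3$, set
\[\Sigma_\eta=\bigcup_R\big[\ln\omega(R)-C_3\Lambda_\eta,\ \ln\omega(R)+C_3\big].\]
Then $\sum_\eta\eta|\Sigma_\eta|\le C$. Let $0\le\varphi\le1$, and suppose that $\sigma=\omega(D'\cap\{\varphi>0\})$ satisfies $\ln\sigma\notin\Sigma_\eta$.

The polyhedra with $\omega(R)\le e^{-C_3}\sigma$ have total mass at most $\sigma/6$. For each of the others, \eqref{eq:mass} gives $\sigma\le\omega(Q_o)/2$ for all $o$. Thus $\varphi$ vanishes on at least half of the mass of $Q_o$, and Lemma~\ref{lem:convex} gives $\int_{Q_o}\varphi\,\omega\le C\eta\int_{Q_o}|\dd\varphi|\,\omega$. Summing over $o$ and $R$,
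\[\int_{R_\eta}\varphi\,\omega\le C\eta\int_{D'}|\dd\varphi|\,\omega+\frac\sigma6 .\]
Together with \eqref{eq:hardy}, this is \eqref{eq:B}.
\end{proof}

\section{Upper bounds on the error}\label{sec:upper}

By \eqref{eq:master}, it remains to bound $\sL(e^{-\beta(V-H\circ\xi)})$. We treat the unbiased dynamics in Section~\ref{sub:unbiased} and PABF in Section~\ref{sub:pabf}.

\subsection{Proof of Theorem~\ref{th:unbiased}}\label{sub:unbiased}

\begin{proof}
Point (ii) is Proposition~\ref{prop:tame} for the family $\beta V_\lambda$, indexed by $(\beta,\lambda)$.

For (i), we use Taylor approximation on small cubes, following Yomdin \cite{Yom}. Let $\delta=1/\lceil\beta^{1/k}\rceil$, and let $Q$ be a box with sides at most $2\delta$. On $Q$, the function $\beta V$ differs by at most $C$ from a polynomial of degree less than $k$. Boxes in $[0,1]^n$ and such polynomials form a subanalytic family. By Proposition~\ref{prop:tame} and Lemma~\ref{lem:basic}(ii)--(iii),
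\begin{equation}\label{eq:box}
\sL(e^{-\beta V},Q)\le C(n,k)\,\delta .
\end{equation}
Cutting the torus into $\delta^{-n}$ cubes gives $\sL(e^{-\beta V})\le C\delta^{1-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pabf}}\label{sub:pabf}

\begin{proof}
\step{1}{Proof of (i) and (ii)} Take $p=n+1$. By \eqref{eq:gradH}, $\|\beta\nabla H\|_{L^p}\le C\beta$. Apply Lemma~\ref{lem:cubes} in dimension $m$, with $K=C\beta$. It splits $\IT^m$ into at most $C\beta^m$ cubes $Q'$ of side at most $1/\beta$. On each of them, $\osc(\beta H)\le C$ by Morrey's inequality.

For (i), cut $\IT^{n-m}$ into $\delta^{m-n}$ cubes $Q''$ of side $\delta$, and apply \eqref{eq:box} to each $Q'\times Q''$. This gives $\sL\le C\beta^m\delta^{m-n+1}$. For (ii), apply Proposition~\ref{prop:tame} to $\beta V$ on each $Q'\times[0,1]^{n-m}$. This gives $\sL\le C_V\beta^m$.

\step{2}{Proof of (iii) when $\eps\le\beta^{-m-1}$} Let $A_0(x)=\min_yV(x,y)$, which is Lipschitz and subanalytic. Set
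\[\tilde V=V-A_0\circ\xi\ge0,\qquad\tilde H=H-A_0,\qquad\Theta=\osc u=\beta\cE .\]
The weight in \eqref{eq:master} is $e^{-\beta\tilde V}e^{\beta\tilde H}$.

By Assumption~\ref{as:nondeg}, the compact set $\{\tilde V=0\}$ is covered by finitely many open sets $O_j=I_j\times B_j$, with $I_j$ a cube and $B_j$ a ball, having the following properties. On $\overline{O_j}$ we have $\nabla_y^2V\ge c$. For $x\in\overline{I_j}$, the function $V(x,\cdot)$ has a critical point $y_j(x)\in B_j$, which is analytic in $x$. Outside the $O_j$, we have $\tilde V\ge c$. It follows that
\begin{equation}\label{eq:laplace}
\int e^{-\beta\tilde V(x,y)}\,\dd y\asymp\beta^{-(n-m)/2}\qquad\text{uniformly in $x$ and $\beta\ge\tfrac12$}.
\end{equation}
Hence $\osc\beta(A-A_0)\le C$, and $\osc(\beta\tilde H)\le\Theta+C$ by \eqref{eq:consequences}. If $\eps\le\beta^{-m-1}$, then $\Theta\le C$ by (ii). The weight is then comparable to $e^{-\beta\tilde V}$, to which Proposition~\ref{prop:tame} applies.

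\step{3}{Proof of (iii) when $m=1$} Let $\mathcal V=\beta\int_\IT|\tilde H'|$. Cut $[0,1)$ into at most $1+\mathcal V$ intervals on which $\osc(\beta\tilde H)\le1$. Applying Proposition~\ref{prop:tame} to $\beta\tilde V$ above each of them, we get
\[\Theta\le C\beta\eps\,(1+\mathcal V).\]
We will prove that
\begin{equation}\label{eq:variation}
\mathcal V\le C(1+\beta\eps+\Theta).
\end{equation}
For $\beta\eps$ small enough, these two inequalities imply $\Theta\le C\beta\eps$, which is the claim.

Since $H'=G-\int G$ and $\int A_0'=0$, we have $\mathcal V\le2\beta\int|G-A_0'|$. Let $v:\IT^n\to\IR^{n-1}$ be smooth and equal to $-(\nabla_y^2V)^{-1}\nabla_y\partial_xV$ on the sets $O_j$. Set $S=\partial_xV+v\cdot\nabla_yV$. We have $\pi^\xi\equiv1$ and $\nabla_y\pi=(\nabla_yu-\beta\nabla_yV)\pi$. An integration by parts in $y$ therefore gives
\[G(x)=\int S\,\pi\,\dd y-\beta^{-1}\int(\Div_yv+v\cdot\nabla_yu)\,\pi\,\dd y+O(\eps).\]
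As $\int|\nabla u|\pi\le\beta\eps$ by \eqref{eq:current}, we obtain
\begin{equation}\label{eq:V1}
\mathcal V\le C(1+\beta\eps)+2\beta\int_{\IT^n}|S-A_0'|\,\pi .
\end{equation}

On $I_j$, let $g_j(x)=\tilde V(x,y_j(x))$. On $O_j$ we have $0\le g_j\le\tilde V$ and $|y-y_j(x)|^2\le C\tilde V$. At $y=y_j(x)$ we have $S-A_0'=g_j'$ and, by the choice of $v$, $\nabla_yS=0$. Therefore, almost everywhere on $\IT^n$,
\[|S-A_0'|\le C\tilde V+\sum_j\mathbf 1_{O_j}|g_j'| .\]
The density $\pi(x,\cdot)$ is at most $e^\Theta$ times the conditional density of $\mu$. Using \eqref{eq:laplace} at $\beta$ and $\beta/2$, we get for $s\ge0$
\[\int\mathbf 1_{\{\beta\tilde V\ge s\}}\,\pi(x,y)\,\dd y\le F(s):=\min\big(1,Ce^{\Theta-s/2}\big),\qquad\int_0^\infty F\le C(1+\Theta).\]
Hence $\beta\int\tilde V\pi\le C(1+\Theta)$. Finally, $g_j$ is subanalytic, so it has finitely many intervals of monotonicity. The change of variable $s=\beta g_j(x)$ on each of them gives
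\[\beta\int_{O_j}|g_j'|\,\pi\le\int_{I_j}\beta|g_j'|\,F(\beta g_j)\,\dd x\le C(1+\Theta).\]
With \eqref{eq:V1}, this proves \eqref{eq:variation}.
\end{proof}

\section{Optimality of the exponents}\label{sec:lower}

A small force does a large amount of work along a long enough channel. Section~\ref{sub:maze} builds such a channel by widening the gaps of a Peano curve, as in Osgood's construction \cite{Osg}. Section~\ref{sub:lowerproof} shows that the free energy records this work.

\subsection{A long channel}\label{sub:maze}

Let $q=3^J$, $\ell=q^n$ and $N=20q$. We work on $(\IR/N\IZ)^n$ and denote averages by $\fint$. Constants do not depend on $J$.

The $J$-th step of Peano's curve \cite{Pea} is an enumeration $\mathbf p_1,\dots,\mathbf p_\ell$ of $\{0,\dots,q-1\}^n$ in which consecutive points are neighbours. To obtain $\mathbf p_i$, deal the $nJ$ ternary digits of $i-1$ to the $n$ coordinates in turn, most significant digit first. Replace a digit $t$ by $2-t$ when the earlier digits dealt to other coordinates have an odd sum. Each triadic cube is visited in one run. The leading digit of the first coordinate is $0$, $1$ and $2$ on the successive thirds of the enumeration.

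Let $\varsigma(0)=0$ and $\varsigma(i)-\varsigma(i-1)=2^{j}$, where $3^j$ is the largest power of $3$ dividing $i$. Then $\varsigma(q-1)\le\sum_j2^j3^{-j}q=3q$. Apply $\varsigma$ to each coordinate of the $\mathbf p_i$, and let $\Gamma\subset[0,3q]^n$ be the polygonal line through the resulting vertices. Let $\mathcal S=\{8q\le z_n\le15q\}$. This slab will keep the marginal in $x$ nearly flat; note that $z_n$ is one of the $y$ variables.

Define $\psi_0=i$ on the half-open edge leaving the $i$-th vertex, $\psi_0=\ell$ at the last vertex, and $\psi_0=0$ on $\mathcal S$.

\begin{lem}\label{lem:label}
For all $z,z'\in\Gamma\cup\mathcal S$, we have $|\psi_0(z)-\psi_0(z')|\le C(1+|z-z'|)^{2n}$.
\end{lem}

\begin{proof}
Since $\dist(\Gamma,\mathcal S)\ge5q$, we may assume that both points lie on $\Gamma$. The projection of an edge on an axis is a point $\varsigma(i)$ or an interval $[\varsigma(i),\varsigma(i+1)]$. The distance between two such sets is attained at endpoints. So the two edges containing $z$ and $z'$ have endpoints, of indices $i$ and $i'$ say, at supremum distance at most $|z-z'|$.

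If $|z-z'|<2^j$, then $\mathbf p_i$ and $\mathbf p_{i'}$ lie in the same triadic cube of side $3^j$, because crossing a multiple of $3^j$ costs at least $2^j$. Hence $|i-i'|\le3^{nj}\le2^{2nj}$.
\end{proof}

Let $d$ be the distance to $\Gamma\cup\mathcal S$, and extend $\psi_0$ by its value at a nearest point. Let $U$ and $\psi$ be the convolutions of $d$ and $\psi_0$ with a fixed smooth probability kernel supported in the unit ball. Then $|U-d|\le1$, and the derivatives of $U$ of each order $j\ge1$ are bounded. By Lemma~\ref{lem:label},
\begin{equation}\label{eq:psi}
|\psi-\psi_0|+|\nabla\psi|\le C(1+d)^{2n}.
\end{equation}
For a large $R$, and with $\chi$ as in Section~\ref{sub:tameproof}, set $E=\chi(U/R)\nabla\psi$. Then $\|E\|_\infty\le CR^{2n}$, and $E=\nabla\psi$ on $\{d\le R-1\}$.

\subsection{Proof of Theorem~\ref{th:lower}}\label{sub:lowerproof}

\begin{proof}
For $\delta>0$, define on $\IT^n$
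\[V(z)=\beta^{-1}U(Nz),\qquad\cF(z)=-\nabla V(z)+\beta^{-1}\delta N\,E(Nz).\]
Then $\|V\|_k\le CN^k/\beta$. Choose the largest $J$ for which this bound is at most $1$, so that $N\asymp\beta^{1/k}$. Below, $R$ is fixed first, and $\beta_0$ is then taken so large that $J$ is large compared with $R$. We work in the rescaled variable, with densities relative to the normalized Lebesgue measure. Until $R$ is fixed, $c$ and $C$ do not depend on it.

\step{1}{An energy estimate} The density $\pi$ depends only on $\beta V$ and $\beta\cF$. We may thus apply Theorems~\ref{th:unbiased}(i) and \ref{th:pabf}(i) with $k=1$ and inverse temperature $CN$. For $\delta R^{2n}$ small, they give
\[\Theta:=\osc u\le CR^{2n}\delta\ell .\]
We take $\delta\ell$ so small that $\Theta\le1$. Thanks to the slab, $\fint e^{-U}\dd y\asymp1$ for every $x$. Hence, for both methods, $\pi$ and the conditional densities of $\mu$ are comparable to $e^{-d}$.

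Let $r=u/\delta-\psi$. Testing \eqref{eq:current} against $r$ gives $\fint|\nabla r|^2\pi\le\fint|E-\nabla\psi|^2\pi$. By \eqref{eq:psi},
\[\fint|\nabla r|^2e^{-d}\le CR^{4n}e^{-R}.\]

\step{2}{The shape of $u$} Let $\mathcal T_\Gamma$ and $\mathcal T_{\mathcal S}$ be the unions of the unit lattice cubes which meet the open $R/2$-neighbourhoods of $\Gamma$ and $\mathcal S$. If $\mathcal T$ is one of them, Step 1 gives $\fint\mathbf 1_{\mathcal T}|\nabla r|\le CR^{2n}e^{-R/4}$.

The cubes of $\mathcal T$ are connected through their faces. Let $c_{\mathcal T}$ be the mean of $r$ on one of them. Chaining the $L^1$ Poincaré inequality along a simple path of cubes gives $\int_Q|r-c_{\mathcal T}|\le C\int_{\mathcal T}|\nabla r|$ for every cube $Q$ of $\mathcal T$. Since $N^n\asymp\ell$,
\[\fint\mathbf 1_{\mathcal T}|r-c_{\mathcal T}|\le C\ell R^{2n}e^{-R/4}.\]
Write $c_\Gamma$ and $c_{\mathcal S}$ for the two constants. As $\psi=0$ on $\mathcal T_{\mathcal S}$, the constant $c_{\mathcal S}$ is an average of $u/\delta$. So $|u/\delta-c_{\mathcal S}|\le CR^{2n}\ell$ everywhere. Outside $\mathcal T_\Gamma\cup\mathcal T_{\mathcal S}$ we have $e^{-d}\le e^{-R/2}$. Altogether,
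\begin{equation}\label{eq:shape}
\fint\Big|\frac u\delta-c_{\mathcal S}-(\psi+c_\Gamma-c_{\mathcal S})\mathbf 1_{\mathcal T_\Gamma}\Big|\,e^{-d}\le C\ell R^{2n}e^{-R/4}.
\end{equation}

\step{3}{Conditional averages} Let $\bar u(x)=\int(u/\delta-c_{\mathcal S})\,\mu(\dd y|x)$. Consider the three sets of values of $x$
\[X_0=\{8q\le x_1\le15q\},\quad X_-=\{0\le x_1\le\varsigma(\tfrac q3-1)\},\quad X_+=\{\varsigma(\tfrac{2q}3)\le x_1\le\varsigma(q-1)\}.\]
No point of $\mathcal T_\Gamma$ lies above $X_0$. By \eqref{eq:shape}, $\fint\mathbf 1_{X_0}|\bar u|\le C\ell R^{2n}e^{-R/4}$.

The thirds of $\Gamma$ are separated by gaps of width $2^{J-1}$ in the direction $x_1$. So on $\mathcal T_\Gamma$ we have $\psi\le\ell/3+CR^{2n}$ above $X_-$, and $\psi\ge2\ell/3-CR^{2n}$ above $X_+$. On one of these two parts of $\mathcal T_\Gamma$, the function $\psi+c_\Gamma-c_{\mathcal S}$ thus has a constant sign and modulus at least $\ell/7$. Each part contains $\ell/3$ vertices, so its normalized mass for the weight $e^{-d}$ is at least $c$. By \eqref{eq:shape},
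\[\fint|\bar u|\ge c\ell-C\ell R^{2n}e^{-R/4}.\]
Now fix $R$ large. Since $X_0$ is a fixed proportion of the torus, the two estimates on $\bar u$ give $\inf_{c'}\fint|\bar u-c'|\ge c\ell$.

\step{4}{Conclusion} We have
\[\beta(A-\hat A)=\ln\int e^u\mu(\dd y|x)=\delta(\bar u+c_{\mathcal S})+O\big((\delta\ell)^2\big).\]
For $\delta\ell\le c$, it follows that $\beta\inf_{c'}\|\hat A-A-c'\|_{L^1}\ge c\delta\ell$. Since $\mu^\xi\asymp1$ and $\beta|\hat A-A|\le1$, we also get $\|\hat\mu-\mu\|_{L^1}\ge\|\hat\mu^\xi-\mu^\xi\|_{L^1}\ge c\delta\ell$.

Finally, $\eps\le C\delta N/\beta$. Choose $\delta=\beta\eps_0/(CN)$. Then $\eps\le\eps_0$ and $\delta\ell\asymp\beta^{1+(n-1)/k}\eps_0$, which is small in the stated range of $\eps_0$.
\end{proof}

\end{document}
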